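\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,vlined,boxruled]{algorithm2e}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\InCover}{\texttt{InCover}}
\newcommand{\NotInCover}{\texttt{NotInCover}}

\begin{document}

\title{A Distributed $(2+\epsilon)$-Approximation for Vertex Cover\\ via the AM--GM Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Bar-Yehuda, Censor-Hillel and Schwartzman: for $0<\epsilon=O(1)$, minimum weight vertex cover has a deterministic distributed $(2+\epsilon)$-approximation in which a vertex of degree $d$ stops after $O(\log d/(\epsilon\log\log d))$ rounds, or after $O(1/\epsilon)$ rounds if $d\leq 16$. The proof uses a new algorithm with a single symmetric update rule, whose running time follows from one application of the AM--GM inequality.
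\end{abstract}

\section{Introduction}
We give a short, self-contained proof of the main result of Bar-Yehuda, Censor-Hillel and Schwartzman~\cite[Theorem~3.1]{BCS17}. It says that for $0<\epsilon=O(1)$, minimum weight vertex cover (MWVC) can be approximated deterministically within a factor of $2+\epsilon$ in the LOCAL model, so that a vertex $v$ of degree $d(v)$ stops after $O(1/\epsilon)$ rounds if $d(v)\leq 16$, and after $O(\log d(v)/(\epsilon\log\log d(v)))$ rounds otherwise. We obtain the same guarantee with a different algorithm. Like theirs, it needs no identifiers, and no knowledge of the number of vertices $n$ or of the maximum degree $\Delta$.

Both algorithms follow the local ratio approach~\cite{BE81,BE85}. The two endpoints of an edge pay it equal amounts out of their weights, and a vertex with little weight left joins the cover. The payments have to be large, yet no vertex may overspend. In~\cite{BCS17} this is arranged by a negotiation. Every vertex keeps two accounts, issues requests from one, and serves the requests of its neighbors in turn from the other. The analysis checks both accounts, sorts the iterations into those that reduce the degree and those that reduce the weight, counts each kind, and tunes the threshold that separates them.

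Our proof needs none of these steps. Every vertex announces one number, its last total payment divided by its remaining weight, and every edge divides its last payment by the sum of the two numbers that it hears. Overspending is then ruled out in one line. For the running time, consider the divisors used by an edge of $v$ that survives for $T$ iterations. Their \emph{sum} is $O(1/\epsilon)$, because neither endpoint has run out of weight. Their \emph{product} telescopes, and is at least $1/d(v)$. The AM--GM inequality turns these two facts into $(\Omega(\epsilon T))^T\leq d(v)$, which is the required bound.

Sections~\ref{sec:template} and~\ref{sec:dist} contain the whole proof. Section~\ref{sec:congest} recovers the two additional features noted in~\cite{BCS17}: messages of $O(\log n)$ bits suffice when the weights have $O(\log n)$ bits and $1/\epsilon\leq n^{O(1)}$, and vertices may start at different times if an incoming message wakes them. Section~\ref{sec:discussion} shows that the running time of the unchanged algorithm in fact depends only logarithmically on $1/\epsilon$.

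\paragraph{Related Work:}
For constant $\epsilon$, the bound $O(\log\Delta/\log\log\Delta)$ is optimal as a function of $\Delta$~\cite{KMW16}. The negotiation of~\cite{BCS17} was extended with weight levels in~\cite{BEKS18a}, which improves the dependence on $\epsilon$. It was combined with a randomized clustering in~\cite{Dav26}, which gives $O(\log n/\log^2\log n)$ rounds for constant $\epsilon$. A different primal-dual algorithm, for unweighted set cover, appears in~\cite{EGM18}.

Two earlier algorithms are closest to ours. In that of Khuller, Vishkin and Young~\cite{KVY94}, a vertex offers its remaining weight to its edges in \emph{equal} shares, and an edge takes the smaller of its two offers. They prove a bound of $O(\log(1/\epsilon)\log n)$ rounds. Our rule is essentially theirs, with shares that are \emph{proportional to the previous payments}. Sharing of this kind is familiar from the proportional response dynamics for markets~\cite{WZ07}. The idea of rescaling the previous payment of an edge is used by Ben-Basat, Even, Kawarabayashi and Schwartzman~\cite{BEKS19} (see also~\cite{BEKS18b}), whose algorithm also handles hypergraphs. There, the endpoints vote on multiplying the payment by a preset factor, the payment is halved when an endpoint changes level, and two kinds of iterations are again counted separately. The resulting bound for a vertex involves the degrees of its neighbors.

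The underlying trade-off between additive and multiplicative progress is thus taken from~\cite{BCS17,BEKS19}. What we add is a rule for which this trade-off is just the AM--GM inequality, and an initialization that makes the bound depend only on the degree of the vertex itself.

\section{A local ratio template with relaxed thresholds}
\label{sec:template}
Let $G=(V,E)$ be a graph with positive vertex weights $w$, and let $OPT$ be the minimum weight of a vertex cover. We write $N(v)$ for the set of neighbors of $v$, and $w(U)=\sum_{v\in U}w(v)$. Isolated vertices can stop at once, outside the cover, so we assume that there are none. Logarithms are to base $2$. Following~\cite{BCS17}, we put $\epsilon'=\epsilon/(2+\epsilon)$, and we call $\delta:E\to\mathbb{R}_{\geq 0}$ \emph{$G$-valid} if $\sum_{u\in N(v)}\delta(uv)\leq w(v)$ for all $v$.

Let every vertex spread its weight evenly over its edges. The amount on an edge $uv$, and the total amount around a vertex $v$, are
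\begin{equation}
\label{eq:start}
x_0(uv)=\frac{w(u)}{d(u)}+\frac{w(v)}{d(v)},
\qquad
X_0(v)=\sum_{u\in N(v)}x_0(uv)=w(v)+\sum_{u\in N(v)}\frac{w(u)}{d(u)}.
\end{equation}
The usual template~\cite{KVY94,BCS17} admits $v$ to the cover when its remaining weight is at most $\epsilon'w(v)$. A standard charging argument shows that the larger threshold $\epsilon'X_0(v)$ gives the same ratio.

\begin{theorem}
\label{thm:template}
Let $\epsilon>0$ and let $\delta$ be $G$-valid. If every vertex $v$ of a set $C$ satisfies $w(v)-\sum_{u\in N(v)}\delta(uv)\leq\epsilon'X_0(v)$, then $w(C)\leq(2+\epsilon)OPT$.
\end{theorem}
\begin{proof}
Let $S$ be an optimal cover. Substitute~\eqref{eq:start} into the hypothesis and sum over $v\in C\setminus S$:
\[
(1-\epsilon')\,w(C\setminus S)
\leq\sum_{v\in C\setminus S}\ \sum_{u\in N(v)}\left(\delta(uv)+\epsilon'\,\frac{w(u)}{d(u)}\right)
\leq(1+\epsilon')\,w(S).
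\]
The second inequality holds because every $u$ in the double sum lies in $S$, and contributes at most $w(u)+\epsilon'w(u)$ in total. Since $(1+\epsilon')/(1-\epsilon')=1+\epsilon$, we get $w(C)\leq w(S)+w(C\setminus S)\leq(2+\epsilon)w(S)$.
\end{proof}

\section{A proportional distributed implementation}
\label{sec:dist}
We work in the LOCAL model, with synchronous rounds. Initially a vertex knows only its weight, its incident links, and $\epsilon$.

\paragraph{Overview of Algorithm~\ref{alg}:}
Each edge $uv$ receives payments $x_1(uv),x_2(uv),\dots$, which are deducted from the weights of both endpoints. The value $x_0(uv)$ only starts the sequence and is not paid. We write
\[
X_i(v)=\sum_{u\in N(v)}x_i(uv),
\]
and we let $r_i(v)$ be the weight left at $v$ after $i$ payments. In iteration $i$, vertex $v$ announces $q_i(v)=X_i(v)/r_i(v)$. If $v$ shared all of $r_i(v)$ among its edges in proportion to $x_i$, then $uv$ would get $x_i(uv)/q_i(v)$. Dividing by $q_i(u)+q_i(v)$ instead gives an amount that both endpoints can afford. Once a vertex has returned, which its neighbors notice from its silence, all further payments on its edges are $0$.

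\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{Proportional payments, as executed by vertex $v$.}
\label{alg}
Send $w(v)$ and $d(v)$ to all neighbors, and compute $x_0(uv)$ for all $u\in N(v)$ by~\eqref{eq:start}\;
$r_0(v)=w(v)$\;
\For{$i=0,1,2,\dots$}{
  \lIf{$r_i(v)\leq\epsilon'X_0(v)$}{return \InCover}
  \lIf{$X_i(v)=0$}{return \NotInCover}
  Send $q_i(v)=X_i(v)/r_i(v)$ to all neighbors\;
  $x_{i+1}(uv)=x_i(uv)/(q_i(u)+q_i(v))$ for all $u\in N(v)$ \quad (or $0$, if $u$ has returned)\;
  $r_{i+1}(v)=r_i(v)-X_{i+1}(v)$\;
}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let $0<\epsilon=O(1)$. The vertices that return \InCover{} in Algorithm~\ref{alg} form a $(2+\epsilon)$-approximation for MWVC. A vertex $v$ returns within $O(1/\epsilon)$ rounds if $d(v)\leq16$, and within $O(\log d(v)/(\epsilon\log\log d(v)))$ rounds otherwise.
\end{theorem}

The two tests ensure that every announced $q_i(v)$ is positive and finite. Whenever $v$ pays, we have $X_{i+1}(v)\leq X_i(v)/q_i(v)=r_i(v)$, so its remaining weight never becomes negative. That is,
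\begin{equation}
\label{eq:budget}
\sum_{i\geq1}X_i(v)\leq w(v).
\end{equation}
We use this first for the approximation ratio and then for the running time. The second lemma, which shows in particular that every vertex returns, does not rely on the first.

\begin{lemma}
\label{lemma:approx}
The set $C$ of vertices that return \InCover{} is a vertex cover, and $w(C)\leq(2+\epsilon)OPT$.
\end{lemma}
\begin{proof}
The value of an edge stays positive until an endpoint returns. Hence a vertex can return \NotInCover{} only strictly after all of its neighbors have returned, and so two adjacent vertices cannot both do so. Thus $C$ is a cover. The function $\delta=\sum_{i\geq1}x_i$ is $G$-valid by~\eqref{eq:budget}, and the test for returning \InCover{} is the hypothesis of Theorem~\ref{thm:template}.
\end{proof}

\begin{lemma}
\label{lemma:time}
If $v$ sends a message in iteration $T\geq1$, then $(\epsilon'T/4)^T\leq d(v)$.
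\end{lemma}
\begin{proof}
Since $X_T(v)>0$, some neighbor $u$ has $x_T(uv)>0$. Both $z\in\{u,v\}$ therefore had $r_i(z)>\epsilon'X_0(z)$ for all $i<T$. By~\eqref{eq:budget}, and since $w(z)\leq X_0(z)$,
\[
\sum_{i=0}^{T-1}q_i(z)\leq\frac{X_0(z)+w(z)}{\epsilon'X_0(z)}\leq\frac{2}{\epsilon'}.
\]
We also have $x_0(uv)\geq w(v)/d(v)$ by~\eqref{eq:start}, and $x_T(uv)\leq w(v)$ by~\eqref{eq:budget}. The update rule and the AM--GM inequality now give
\begin{equation}
\label{eq:amgm}
\frac{1}{d(v)}\leq\frac{x_0(uv)}{x_T(uv)}=\prod_{i=0}^{T-1}\bigl(q_i(u)+q_i(v)\bigr)\leq\left(\frac{4}{\epsilon'T}\right)^{T},
\end{equation}
as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $T$ as in Lemma~\ref{lemma:time}, put $s=\epsilon'T/4\leq T$. Either $s\leq1$, or $s^s\leq s^T\leq d(v)$. Hence $s<3$ if $d(v)\leq16$, and $s=O(\log d(v)/\log\log d(v))$ otherwise. As $T=(4+8/\epsilon)s=O(s/\epsilon)$, and the initialization and each iteration take one round, the time bounds follow. Lemma~\ref{lemma:approx} gives the rest.
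\end{proof}

\section{Adaptation to CONGEST and to staggered starts}
\label{sec:congest}
Suppose that every weight fits in $O(\log n)$ bits and that $1/\epsilon\leq n^{O(1)}$. The first message is then short. For the others, let $v$ round $q_i(v)$ up to an integer power of two and send only the exponent. Both endpoints use the rounded numbers in the update. Rounding up preserves~\eqref{eq:budget}, and with it Lemma~\ref{lemma:approx}. It at most doubles each number, so Lemma~\ref{lemma:time} holds with $8$ in place of $4$.

It remains to bound the exponents. Before rounding we have $q_i(v)\leq1/\epsilon'$, because $X_i(v)\leq X_0(v)$. Hence every divisor is at most $4/\epsilon'$, and every positive $x_i(uv)$ is at least $(\epsilon'/4)^i\,w(v)/d(v)$. As $r_i(v)\leq w(v)$, this gives $q_i(v)\geq(\epsilon'/4)^i/d(v)$. The exponent thus has absolute value at most $\log d(v)+(i+1)\log(4/\epsilon')$. By the time bound this is $n^{O(1)}$, so $O(\log n)$ bits suffice. Note that in each round a vertex sends the same message to all of its neighbors.

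Next, suppose that the vertices start at different times, each at the latest when a message first reaches it. Let a vertex announce explicitly that it returns, and let it wait, before each update, for the corresponding message of every neighbor that has not made this announcement. The computed values are unchanged. The starting times of neighbors differ by at most one round, so by induction on $j\geq 0$, every vertex sends its message number $j$, if it has one, within $2j$ rounds of its own start. The bounds of Theorem~\ref{thm:main} therefore hold for each vertex, counted from its own start.

\section{Discussion of the dependence on $\epsilon$}
\label{sec:discussion}
On graphs, and for $\epsilon\leq1$, the algorithm of~\cite{BEKS19} with multiplier $\alpha\geq2$ takes $O(\log_\alpha\Delta+\alpha\log(2/\epsilon))$ rounds. Algorithm~\ref{alg} meets this bound for all $\alpha$ at once, with $d(v)$ in place of $\Delta$. To see this, we follow the ratios of successive remaining weights, as the potential function of~\cite{KVY94} does.

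\begin{theorem}
\label{thm:log}
For every $\epsilon>0$ and every real $\alpha>1$, each vertex $v$ returns from Algorithm~\ref{alg} within $2+\bigl(\log d(v)+2\alpha\log(2/\epsilon')\bigr)/\log\alpha$ rounds.
\end{theorem}
\begin{proof}
If $v$ takes more than two rounds, then it takes $T+2$ rounds, where $T\geq1$ is the last iteration in which it sends a message. Choose $u$ as in the proof of Lemma~\ref{lemma:time}, and let $z\in\{u,v\}$. We have $1+q_0(z)=(w(z)+X_0(z))/r_0(z)$, and $1+q_i(z)=r_{i-1}(z)/r_i(z)$ for $1\leq i<T$. Hence
\[
\prod_{i=0}^{T-1}\bigl(1+q_i(z)\bigr)=\frac{w(z)+X_0(z)}{r_{T-1}(z)}\leq\frac{2}{\epsilon'}.
\]
By Bernoulli's inequality, $\alpha(a+b)\leq(1+a+b)^\alpha\leq(1+a)^\alpha(1+b)^\alpha$ for $a,b\geq0$. Applying this to each factor of the product in~\eqref{eq:amgm} gives $\alpha^T/d(v)\leq(2/\epsilon')^{2\alpha}$, and the claim follows by taking logarithms.
\end{proof}

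\end{document}
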